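# When can the groups be forgotten? Sufficiency and asymptotic equivalence for group testing regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In group testing regression, individuals are pooled at random, each pool is tested once, and a covariate is recorded for everyone. The estimator of Delaigle and Meister (2011) uses only the *unlinked data*, that is, the list of pairs (covariate, result of the pool). It ignores who was pooled with whom. We determine when this reduction loses nothing. Consider $J$ error-free tests on groups of size $n\ge2$, a covariate density bounded above and below on $[0,1]$, and a prevalence curve of Hölder smoothness $\beta$ with values in $[\delta/2,2\delta]$, where $\delta\le 1/4$, $n\delta$ is bounded and $J\delta\ge1$. Put $h=(J\delta)^{-1/(2\beta+1)}$. We show that Le Cam's insufficiency of the unlinked data, in Hellinger distance, has exact order $\min\{1,(nh)^{-1/2}\}$. Thus these data are asymptotically sufficient if and only if $nh\to\infty$. Asymptotic equivalence has a different threshold. For a uniform covariate, $\beta\ge3/2$ and $J\delta\to\infty$, the unlinked and the full data are asymptotically equivalent if and only if $n^2h\to\infty$. The same condition then characterises equivalence to an explicit white noise model.

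**Keywords:** binary regression; deficiency; insufficiency; Le Cam distance; pooled data; prevalence; white noise.

**AMS subject classification:** 62B15, 62G08

## 1 Introduction

We study how much of a group testing sample is needed for inference about a conditional probability. Group testing goes back to Dorfman (1943). Specimens from several individuals are mixed, and one test reveals whether any of them is infected. When a covariate $X$ accompanies each unobserved status $Y$, interest centres on the curve $p(x)=P(Y=1|X=x)$. Parametric methods, such as those of Vansteelandt et al. (2000) and Xie (2001), rest on the likelihood, which requires knowing which individuals shared a pool. The nonparametric estimator of Delaigle and Meister (2011) does not. It attaches to each individual the result of his or her pool, smooths these pairs as if they were an ordinary sample, and rescales. Later nonparametric and semiparametric work includes Delaigle and Hall (2012), Delaigle et al. (2014) and Wang et al. (2014).

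These papers analyse particular estimators. We ask about the reduction itself: when can the composition of the groups be erased without harming *any* statistical procedure? We work with random groups of size $n$, in the framework of Delaigle and Hall (2012), where groups may grow as the infection becomes rare. If $h$ is the order of the optimal bandwidth, there are two answers. The erased groups can be redrawn convincingly if and only if $nh\to\infty$, that is, if and only if a single group has many members in each smoothing window. Yet, for a uniform covariate and smoothness at least $3/2$, all decision problems are asymptotically unaffected as soon as $n^2h\to\infty$, and not before. Under that condition the experiment is also equivalent to a simple white noise model. To our knowledge, neither sufficiency nor Le Cam equivalence has been studied for group testing regression.

Deficiency and insufficiency are due to Le Cam (1964, 1974). The information in additional observations was studied by Le Cam (1974) and Mammen (1986). The closest precedent for our two thresholds is the finding of Axelrod et al. (2020, 2024) that a Gaussian sample is easier to enlarge artificially if the original observations may be altered. Equivalence to white noise was established by Brown and Low (1996) for Gaussian regression, by Nussbaum (1996) for densities, by Grama and Nussbaum (1998) for models including ungrouped binary regression, and by Jirak et al. (2026) for additive regression. We borrow localisation by sample splitting from Nussbaum (1996). One auxiliary result, Theorem 3.1, adapts the expansion used by Han and Niles-Weed (2024) for permutation mixtures.

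Section 2 defines the two measures of loss and gives a procedure for redrawing the groups. The main results are in Section 3. Section 4 treats other types of covariates, Section 5 concludes, and Section 6 contains the proofs.

## 2 Model and methodology

There are $N=nJ$ individuals in $J$ groups of size $n$. The pairs $(X_{i,j},Y_{i,j})$ are independent and identically distributed (i.i.d.), $X_{i,j}$ has density $f_X$, and $Y_{i,j}|X_{i,j}$ is Bernoulli with parameter $p(X_{i,j})$. The full data $\mathcal D$ consist of the array $(X_{i,j})$ and the results
$$Y_j^*=\max_{i\le n}Y_{i,j},\qquad j=1,\dots,J.$$
Put $Z_j^*=1-Y_j^*$, $\rho=Ep(X)$ and $q=1-\rho$. The *unlinked data* are the unordered list
$$T=\{(X_{i,j},Z_j^*): i\le n,\ j\le J\}.$$
Delaigle and Meister (2011) estimate $p$ by inverting the identity $E(Z_j^*|X_{i,j}=x)=q^{n-1}\{1-p(x)\}$. For a given bandwidth, their estimator is a function of $T$.

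Let $\mathcal E$ and $\mathcal E_T$ be the experiments in which we observe $\mathcal D$ and $T$, with $(p,f_X)$ ranging over a given class. We write TV for total variation distance, KL for Kullback–Leibler divergence and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H^2/2\le \mathrm{TV}\le H\le \mathrm{KL}^{1/2}$.

An *arrangement* of $T$ is a full data set whose unlinked version is $T$. A *regrouping* is a randomised rule, not depending on $(p,f_X)$, that turns $T$ into an arrangement $\widetilde{\mathcal D}$ of $T$. The insufficiency of $T$, measured in Hellinger distance, is
$$\eta=\inf_{\text{regroupings}}\ \sup_{p,f_X}H\{\mathcal L(\mathcal D),\mathcal L(\widetilde{\mathcal D})\},$$
where $\mathcal L$ denotes the law. We call $T$ *asymptotically sufficient* if $\eta\to0$.

The Le Cam distance $\Delta$ between two experiments is the infimum of those $\epsilon$ for which each can be transformed into the other, by a Markov kernel, with total variation error at most $\epsilon$ for all parameter values. They are *asymptotically equivalent* if $\Delta\to0$. Then, for losses bounded by one, every risk function available in one experiment is available up to $o(1)$ in the other. We have $\Delta(\mathcal E,\mathcal E_T)\le\eta$, because the kernels in $\Delta$ need not preserve $T$.

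To construct a regrouping, note that $f_X$ and the negative groups enter the likelihood only through $T$. Given $T$, an arrangement therefore has probability proportional to
$$\prod_{j:\,Y_j^*=1}\Big[1-\prod_{i=1}^n\{1-p(X_{i,j})\}\Big].\tag{2.1}$$
Since $p$ is unknown, we proceed as follows.

1. Draw an arrangement of $T$ uniformly at random. Let $T_1$ be the unlinked data of its first $\lfloor J/2\rfloor$ groups, and $T_2$ those of the other groups.
2. Compute estimators $\widehat p_1$ from $T_1$ and $\widehat p_2$ from $T_2$. We use a piecewise polynomial variant of the Delaigle–Meister estimator, given in Lemma 6.2.
3. Arrange $T_1$ according to (2.1) with $p=\widehat p_2$. Independently, arrange $T_2$ according to (2.1) with $p=\widehat p_1$.

## 3 Asymptotic properties

Fix $A>0$, $B>1$ and $\beta>0$, and put $\ell=\lceil\beta\rceil-1$. Let $\|\pi\|_{C^\beta}$ be the largest of $\|\pi\|_\infty,\dots,\|\pi^{(\ell)}\|_\infty$ and the Hölder constant of order $\beta-\ell$ of $\pi^{(\ell)}$. We use the following assumptions.

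**Condition A**

(A1) $n\ge2$, $0<\delta\le1/4$, $n\delta\le A$ and $m=J\delta\ge1$.

(A2) $p=\delta\pi$, where $\pi$ ranges over the class $\Pi$ of functions from $[0,1]$ to $[1/2,2]$ with $\|\pi\|_{C^\beta}\le B$.

(A3) $f_X$ ranges over a class $\mathcal F$ of densities on $[0,1]$ with values in $[1/B,B]$, and $\mathcal F$ contains the uniform density.

The known number $\delta$ fixes only the order of the prevalence, and $\rho$ itself is unknown. The bound on $n\delta$ prevents nearly all groups from being positive. Condition (A3) allows $f_X$ to be unknown and not smooth. The quantity $m$ acts as the sample size for estimating $\pi$, and
$$h=m^{-1/(2\beta+1)}$$
is the bandwidth that balances squared bias $h^{2\beta}$ against variance $1/(mh)$. Throughout, $c$ and $C$ are positive constants depending only on $A$, $B$ and $\beta$. In limits, all of $J$, $n$ and $\delta$ may vary.

Our first result describes the unlinked data. Although members of a positive group are dependent, the dependence is almost invisible once the links are erased.

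**Theorem 3.1.** *Suppose that $n\ge 2$, $\delta\le1/4$, $n\delta\le A$ and $\delta/2\le p\le2\delta$. For every $J$ and every $f_X$, the conditional law of $T$ given $Z_1^*,\dots,Z_J^*$ is within Hellinger distance $C/n$ of the law it would have if all covariates were independent, with densities*
$$f_-=f_X\,\frac{1-p}{q}\qquad\text{and}\qquad f_+=f_X\,\frac{1-q^{n-1}(1-p)}{1-q^n}$$
*in the negative and the positive groups, respectively.*

Thus $T$ is nearly a case–control sample, with an error that does not accumulate over groups. The next theorem gives the exact order of what the links add.

**Theorem 3.2.** *Under Condition A,*
$$c\min\{1,(nh)^{-1/2}\}\le\eta\le C\min\{1,(nh)^{-1/2}\}.$$
*When $nh\ge1$, the regrouping of Section 2 attains the upper bound. In particular, $T$ is asymptotically sufficient if and only if $nh\to\infty$.*

For the Le Cam distance, we have a lower bound in which $n^2$ replaces $n$.

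**Theorem 3.3.** *Under Condition A, $\Delta(\mathcal E,\mathcal E_T)\ge c\min\{1,(n^2h)^{-1}\}$.*

For bounded group sizes, as in Delaigle and Meister (2011), the links are therefore never negligible. To show that the threshold in Theorem 3.3 is the right one, let $\mathcal G$ be the experiment of observing
$$d\mathbb Y(x)=\Psi_p(x)\,dx+dW(x),\qquad x\in[0,1],$$
where $W$ is a standard Brownian motion and
$$\Psi_p(x)=\sqrt J\,\big[2\arccos(q^{n/2})+\kappa(\rho)\{p(x)-\rho\}\big],\qquad \kappa(\rho)=\Big(\frac{nq^{n-2}}{1-q^n}\Big)^{1/2}.$$

**Theorem 3.4.** *Assume Condition A, with $\beta\ge3/2$ and with $\mathcal F$ containing only the uniform density, and let $m\to\infty$. The following statements are equivalent:*

*(i) $n^2h\to\infty$;*

*(ii) $\Delta(\mathcal E,\mathcal E_T)\to0$;*

*(iii) $\Delta(\mathcal E,\mathcal G)\to0$.*

For ungrouped binary regression, the Gaussian limit involves $\arcsin\sqrt{p(x)}$ (Grama and Nussbaum, 1998). In $\mathcal G$ the variance stabilising transformation acts only on the overall prevalence, and the shape $p-\rho$ enters linearly.

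As an illustration, take a uniform covariate, $\beta=2$, $n\delta\asymp1$ and $n=o(J)$. The unlinked data are asymptotically sufficient exactly when $n/J^{1/6}\to\infty$, and asymptotically equivalent to the full data exactly when $n/J^{1/11}\to\infty$. Between these thresholds a faithful synthetic copy of $\mathcal D$ can be generated from $T$, but only by altering $T$.

The following heuristic explains the two thresholds. The links carry a fraction of order $1/n$ of the information, and about $1/h$ coefficients of $p$ can be estimated. A regrouping has to invent the missing fraction, at a Kullback–Leibler cost of order $1/n$ per coefficient. A general kernel can instead pass off the unlinked score as the full score. The angle between the two is of order $n^{-1/2}$, so the standardised mean changes by a factor $1-O(1/n)$. This costs only $1/n^2$ per coefficient.

## 4 Extensions

### 4.1 General covariates and measurement error

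Keep (A1) and $1/2\le\pi\le2$, but let the covariate take values in any standard Borel space, with any class of covariate laws and curves. Suppose that the estimators in step 2 take values in $[\delta/2,2\delta]$ and satisfy $E\{\widehat p_k(X)-p(X)\}^2\le\delta^2R$ over the class, where $X$ is an independent covariate. The argument of Section 6.3 gives
$$\eta\le C\{n^{-1}+(mR/n)^{1/2}\}.\tag{4.1}$$
Taking $\widehat p_k\equiv\delta$ shows that $T$ is asymptotically sufficient without any smoothness if $n/m\to\infty$. If $R=O(1/m)$, it is enough that $n\to\infty$. These statements cover a covariate $X'$ observed in place of $X$ with independent measurement error, since the observed data then follow our model with the curve $E\{p(X)|X'\}$.

### 4.2 Multivariate setting

For covariates in $[0,1]^s$, with $s$ fixed, Theorems 3.2 to 3.4 hold with $h$ replaced by the window volume $m^{-s/(2\beta+s)}$. Theorem 3.4 then requires $\beta\ge3s/2$, and the constants also depend on $s$. Indeed, the proofs use the geometry of $[0,1]$ only through piecewise polynomials and disjoint bumps. Using cubes instead of intervals replaces $\beta$ by $\beta/s$ in every bound.

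## 5 Conclusion

For random groups of equal size and error-free tests, and under Condition A, the record of who was pooled with whom is asymptotically redundant given $T$ exactly when $nh\to\infty$. For a uniform covariate, $\beta\ge3/2$ and $m\to\infty$, it is irrelevant to all decision problems exactly when $n^2h\to\infty$. For rougher curves, or unknown $f_X$, we have proved that this second condition is necessary, but we do not claim that it is sufficient.

## 6 Proofs

### 6.1 Preliminaries

Write $O=(X_1,\dots,X_n,Z)$ for one group, $P_p$ for its law and $P_p^J$ for the law of $\mathcal D$. Laws that we compare share the same $f_X$. For a function $v$, put
$$\bar v=\frac1n\sum_{i=1}^nv(X_i),\qquad \|v\|^2=Ev(X)^2,\qquad \|v\|_*^2=nE\bar v^2=\operatorname{var}v(X)+n\{Ev(X)\}^2.$$
Let $\mu=n\delta$ and $\lambda=-\delta^{-1}\log(1-p)\in[1/2,4]$. Then $P(Z=z|X_1,\dots,X_n)=\exp F(\bar\lambda,z)$, where
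$$F(t,z)=-z\mu t+(1-z)\log(1-e^{-\mu t}),\qquad F'(t,z)=\mu\,\frac{e^{-\mu t}-z}{1-e^{-\mu t}}.$$
On $[1/2,4]$, the first three $t$-derivatives of $F(t,Z)$ are bounded by $Ce_Z$, where $e_Z=\mu Z+1-Z$. With $w(y)=y/(1-y)$, we have
$$E(e_Z^2|X_1,\dots,X_n)\le C\mu,\qquad E\{F'(\bar\lambda,Z)^2|X_1,\dots,X_n\}=\mu^2w(e^{-\mu\bar\lambda})\asymp\mu.$$

We use three elementary bounds. First, if $Eu(X)=0$, expanding the sums gives
$$E(\bar u^2\bar v^2)\le Cn^{-1}\|u\|_\infty^2E\bar v^2.\tag{6.1}$$
Second, $dP_p/dP_{p'}$ lies in $[c,C]$, and $\lambda-\lambda'=(\pi-\pi')\{1+O(\delta)\}$. Since $n\delta^2\le A$,
$$J\chi^2(P_p,P_{p'})\le Cm\|\lambda-\lambda'\|_*^2\le Cm\|\pi-\pi'\|_*^2.\tag{6.2}$$
Third, if $|r|\le C$ and $d\widetilde P\propto e^{-r}dP$, then
$$\mathrm{KL}(P,\widetilde P)=E_Pr+\log E_Pe^{-r}\le E_P(e^{-r}-1+r)\le CE_Pr^2.\tag{6.3}$$

Let $\mathcal V_k$ be the space of piecewise polynomials of degree at most $\ell$ on $k$ equal subintervals of $[0,1]$. Its elements satisfy $\|v\|_\infty^2\le Ck\int v^2$. The $L^2[0,1]$ projection of a function $v$ on $\mathcal V_k$ has uniform error at most $Ck^{-\beta}\|v\|_{C^\beta}$.

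**Lemma 6.1.** *For any $p,p'$ with values in $[\delta/2,2\delta]$, there is a law $\widetilde P$ such that $d\widetilde P^J/dP_{p'}^J$ is a function of $T$, and such that $\Gamma=\log(dP_p^J/d\widetilde P^J)$ has mean and variance at most $C(m/n)\|\pi-\pi'\|^2$ under $P_p^J$. Consequently, for any statistic $T'$ that determines $T$,*
$$E_p\,\mathrm{KL}\{P_p^J(\cdot|T'),P_{p'}^J(\cdot|T')\}\le C(m/n)\|\pi-\pi'\|^2.\tag{6.4}$$

*Proof.* Put $t=E\lambda(X)$ and $U=\bar\lambda-t$, and define $t',U'$ in the same way from $\lambda'$. Let
$$R(t,u)=F(t+u,Z)-F(t,Z)-F'(t,Z)u,\qquad r=R(t,U)-R(t',U').$$
Then $\log(dP_p/dP_{p'})-r$ has the form $\sum_ia(X_i,Z)$. Hence $d\widetilde P\propto e^{-r}dP_p$ has the first property.

On the convex set where $t$ and $t+u$ lie in $[1/2,4]$, we have $|\partial_tR|\le Ce_Zu^2$ and $|\partial_uR|\le Ce_Z|u|$. Therefore
$$|r|\le Ce_Z\{(U^2+U'^2)|t-t'|+(|U|+|U'|)|U-U'|\}.$$
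By (6.1), $JE_pr^2\le CJ\mu n^{-2}\|\pi-\pi'\|^2$, and $J\mu/n^2=m/n$. This bounds the variance of $\Gamma$, and (6.3) bounds its mean. Finally, $\widetilde P^J$ and $P_{p'}^J$ have the same conditional law given $T'$, so the chain rule for KL gives (6.4). ∎

**Lemma 6.2.** *Assume Condition A and $n^2h\ge1$. From the unlinked data of either half of the groups, one can compute $\widehat\pi\in\Pi$ with $E\|\widehat\pi-\pi\|^2\le Ch^{2\beta}$. If $f_X$ is known to be uniform, one can also ensure that $E\{\int(\widehat\pi-\pi)\}^2\le C/(mn)$.*

*Proof.* Let $\widehat q$ be the $n$th root of the proportion of negative groups, truncated to $[1-2\delta,1-\delta/2]$. That proportion has variance at most $C\mu/J$, and $nq^{n-1}\ge cn$ on the interval. Hence $E(\widehat q-q)^2\le C\delta^2/(mn)$.

Let $k=\lceil1/h\rceil\le n^2$, and let $\Phi$ be a vector of $L^2[0,1]$-orthonormal basis functions of $\mathcal V_k$. Put $G=E\Phi(X)\Phi(X)^\top$ and $b=\operatorname{cov}\{\pi(X),\Phi(X)\}$, so that $|b|\le C$ and
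$$\operatorname{cov}\Big\{Y_j^*,\sum_i\Phi(X_{i,j})\Big\}=\mu q^{n-1}b.$$
The unbiased sample covariance over groups is a function of the unlinked data. It is a U-statistic whose kernel has second moment at most $C\mu nk$. Dividing it by $\mu\widehat q^{\,n-1}$ therefore gives $\widehat b$ with $E|\widehat b-b|^2\le Ck/m$.

Let $\widehat G$ be the empirical version of $G$, with eigenvalues truncated to $[1/B,B]$. Truncation does not increase the Frobenius error, and $N\ge mn^2/A$. Hence $E\|\widehat G-G\|_F^2\le Ck^2/N\le Ck/m$.

Since $\rho/\delta+\Phi^\top G^{-1}b$ is the $L^2(f_X)$ projection of $\pi$ on $\mathcal V_k$, the estimator
$$\widetilde\pi=(1-\widehat q)/\delta+\Phi^\top\widehat G^{-1}\widehat b$$
has risk at most $C(k/m+k^{-2\beta})\le Ch^{2\beta}$. Let $\widehat\pi$ be its $L^2[0,1]$ projection on the closed convex set $\Pi$. In the uniform case, first shift $\widetilde\pi$ so that its integral is $(1-\widehat q)/\delta$, and project in the Hilbert norm $\{\int v^2+(n/h)(\int v)^2\}^{1/2}$. The risk in that norm is also at most $Ch^{2\beta}=C/(mh)$, which gives both claims. ∎

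### 6.2 Proof of Theorem 3.1

Condition on the test results. Covariates in negative groups are i.i.d. with density $f_-$, independently of the positive groups. Suppose that there are $k\ge1$ positive groups, and list their $M=kn$ members in random order. Given the statuses $Y_1,\dots,Y_M$, their covariates are independent, with density $f_1=f_Xp/\rho$ for infected members and $f_-$ otherwise.

Put $\alpha=\rho/(1-q^n)\le C/n$. Then $f_+=\alpha f_1+(1-\alpha)f_-$, and $\psi=(f_1-f_-)/f_+$ satisfies $|\psi|\le C$ and $\int\psi f_+=0$. Relative to $f_+^{\otimes M}$, the list has density $E\prod_{i\le M}\{1+(Y_i-\alpha)\psi(x_i)\}$. Put $b_s=E\prod_{i\le s}(Y_i-\alpha)$, so that $b_1=0$. By orthogonality, the $\chi^2$ divergence equals
$$\sum_{s=2}^M\binom Ms b_s^2\Big(\int\psi^2f_+\Big)^s.\tag{6.5}$$

Now $\binom Msb_s$ is the coefficient of $z^s$ in $G(z)^k$, where $G(z)=E\prod_i\{1+z(Y_i-\alpha)\}$ and the product runs over one positive group. Any $t\ge1$ given members of such a group are all infected with probability $\rho^t/(1-q^n)\le\alpha^t$. Hence a product of $s$ distinct factors $|Y_i-\alpha|$ from the group has mean at most $(2\alpha)^s$. The linear term of $G$ vanishes, so for complex $z$,
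$$|G(z)|\le e^{2n\alpha|z|}-2n\alpha|z|\le\exp(4n^2\alpha^2|z|^2).$$
Cauchy's estimate on the circle $|z|^2=s/(8kn^2\alpha^2)$ gives $\binom Ms|b_s|\le(8ekn^2\alpha^2/s)^{s/2}$. Since $\binom Ms\ge(kn/s)^s$, we obtain $\binom Msb_s^2\le(8en\alpha^2)^s$.

Thus (6.5) is at most $\sum_{s\ge2}(C/n)^s$, which is at most $C/n^2$ once $n$ exceeds a constant. The result follows from $H^2\le\min(2,\chi^2)$. ∎

### 6.3 Upper bound in Theorem 3.2

We may assume $nh\ge1$. Consider the ideal model in which the $Z_j^*$ have their true law and the covariates are conditionally independent, with densities $f_-$ and $f_+$. Its likelihood is a function of $T$, so in that model step 1 produces $(T_1,T_2)$ with exactly the right law. Apply Theorem 3.1 to the whole sample and to each half. By the triangle inequality, the output of step 1 in the true model is within Hellinger distance $C/n$ of the true pair $(T_1,T_2)$.

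Now apply steps 2 and 3 to the true pair, with $\widehat p_k=\delta\widehat\pi_k$. As $T_1$ and $T_2$ are independent, we can use (6.4) for each half conditionally on the other. The divergence of the law of $\mathcal D$ from that of the output is at most
$$C(m/n)\big(E\|\widehat\pi_1-\pi\|^2+E\|\widehat\pi_2-\pi\|^2\big).$$
This proves (4.1). Lemma 6.2 gives $R\le C/(mh)$, whence $\eta\le C(nh)^{-1/2}$. ∎

### 6.4 Lower bound in Theorem 3.2

We construct a statistic of the links that is correlated with the part of $p$ that $T$ does not reveal.

**A family of curves.** Take $f_X\equiv1$ and $I=[0,1/2]$. Fix a smooth nonconstant $\pi_0$ with values in $[3/4,5/4]$, such that $\pi_0=1$ on $I$, $\int\pi_0=1$ and $\|\pi_0\|_{C^\beta}<B$. Fix a smooth $\varphi$ with compact support in $(0,1)$, antisymmetric about $1/2$, with $\int\varphi^2=1$. For an integer $1\le D\le1/h$ and $\sigma\in\{-1,1\}^D$, put
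$$\varphi_k(x)=\sqrt{2D}\,\varphi(2Dx-k+1),\qquad \pi_\sigma=\pi_0+\varepsilon m^{-1/2}\sum_{k=1}^D\sigma_k\varphi_k.\tag{6.6}$$
Since $m^{-1/2}D^{\beta+1/2}\le1$, these curves lie in $\Pi$ for small $\varepsilon>0$. Constants will not depend on $\varepsilon$ until we fix it. Write $P_0$ and $P_\sigma$ for the laws of one group. Let $\sigma$ be uniformly distributed, and let $\mathbb P$ be the joint law of $(\sigma,\mathcal D)$.

Let $\mathcal B$ be generated by the test results, the positions of the covariates that lie outside $I$, and their values. Since $\int_I\varphi_k=0$, the law of these variables does not depend on $\sigma$. The products $Q_j=\prod_i\{1-\delta\pi_0(X_{i,j})\}$ are $\mathcal B$-measurable.

Pair off the positive groups in order, keeping the first $\lceil mn\rceil$ pairs if there are more. Label each pair $(j,j')$ so that $Q_j\ge Q_{j'}$. Call position $i$ *shared* if $X_{i,j}$ and $X_{i,j'}$ both lie in $I$, and let $\nu_{j,j'}$ count the shared positions. Define $V=(V_1,\dots,V_D)^\top$ by
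$$V_k=(mn^2)^{-1/2}\sum_{(j,j')}\ \sum_{i\text{ shared}}\{\varphi_k(X_{i,j})-\varphi_k(X_{i,j'})\}.$$

**Moments of $V$.** We claim that
$$E(\sigma_kV_k)\ge c\varepsilon n^{-1/2},\qquad EV_k^2\le C.\tag{6.7}$$
Given $(\mathcal B,\sigma)$, a covariate in $I$ belonging to a positive group $j$ has density $2\{1+w(Q_j)\delta(\pi_\sigma-1)/(1-\delta)\}$ on $I$. Hence
$$E(V_k|\mathcal B,\sigma)=\frac{2\delta\varepsilon\sigma_k}{(1-\delta)mn}\sum_{(j,j')}\nu_{j,j'}\{w(Q_j)-w(Q_{j'})\}.\tag{6.8}$$
Here $w(Q_j)-w(Q_{j'})\asymp\mu^{-1}|\bar\lambda_{0,j}-\bar\lambda_{0,j'}|$, where $\bar\lambda_{0,j}$ is the average of $\lambda_0$ over group $j$.

Given the test results, the $2n$ covariates of two positive groups have a joint density between $c$ and $C$. We may therefore bound expectations as if they were uniform. In that case $\nu=\nu_{j,j'}$ is binomial$(n,1/4)$. Given the shared positions, $n(\bar\lambda_{0,j}-\bar\lambda_{0,j'})$ is, up to sign, a sum of $n-\nu$ i.i.d. bounded symmetric variables of variance at least $c$. Comparing second and fourth moments shows that its absolute mean is at least $c\sqrt{n-\nu}$. As $E\nu(n-\nu)=3n(n-1)/16$, we get
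$$E\,\nu\,|\bar\lambda_{0,j}-\bar\lambda_{0,j'}|\ge c\sqrt n.$$
The number of positive groups is binomial with mean at least $\max(7/4,cmn)$. By the Paley–Zygmund inequality, it exceeds two thirds of its mean with probability at least $1/18$. So the expected number of pairs is at least $cmn$, and the first part of (6.7) follows.

For the second part, note that (6.8) is bounded by $C$. Given $(\mathcal B,\sigma)$, the pairs are independent, and the covariates of a pair that lie in $I$ have density at most $C$ relative to the uniform law. Each inner sum in $V_k$ thus has conditional second moment at most $Cn$, and the conditional variance of $V_k$ is at most $C$.

**Removing what $T$ reveals.** Put $u_k=E(\sigma_k|T,\sigma_1,\dots,\sigma_{k-1})$. By Jensen's inequality, $E|u_k|$ is at most the largest total variation distance between two laws $P_\sigma^J$ whose indices differ only at $k$. Hence $E|u_k|\le C\varepsilon$ by (6.2).

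Let $T'$ record all of $\mathcal D$ except which of the two covariates at each shared position belongs to which group. It determines $T$ and $\mathcal B$. Under $P_0^J(\cdot|T')$ the hidden assignments are independent fair coin tosses, because $\pi_0$ is constant on $I$. By (6.4),
$$\mathcal K=\mathrm{KL}\{P_\sigma^J(\cdot|T'),P_0^J(\cdot|T')\}\quad\text{satisfies}\quad E\mathcal K\le C\varepsilon^2D/n.$$

Let $a\in[-2,2]^D$ be a function of $(\sigma,T')$. Under the coin tosses, $a^\top V$ is a Rademacher sum with variance
$$v(a)\le\sum_ka_k^2W_k,\qquad W_k=2(mn^2)^{-1}\sum\varphi_k^2(X_{i,j}),$$
where the last sum runs over all members of paired groups. We have $\sum_kW_k\le CD$. Given $\sigma$ and the results, the groups contribute independently to that last sum, each with mean at most $Cn$ and second moment at most $C(n^2+nD)$. Since $D\le m$, this gives $EW_k^2\le C$.

A Rademacher sum $S$ of variance $v$ satisfies $Ee^{tS}\le e^{t^2v/2}$ and $Ee^{S^2/(4v)}\le\sqrt2$. The entropy inequality $E_Pf\le\mathrm{KL}(P,Q)+\log E_Qe^f$ therefore yields
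$$|E(a^\top V|\sigma,T')|\le\{2v(a)\mathcal K\}^{1/2},\qquad E\{(a^\top V)^2|\sigma,T'\}\le4v(a)(\mathcal K+1).$$
By Cauchy–Schwarz, $Ev(u)\le\sum_k(Eu_k^4\,EW_k^2)^{1/2}\le CD\varepsilon^{1/2}$. Hence $|Eu^\top V|\le C\varepsilon^{5/4}Dn^{-1/2}$. Comparing with (6.7), we now fix $\varepsilon$ so small that $U=(\sigma-u)^\top V$ satisfies
$$EU\ge cDn^{-1/2},\qquad EU^2\le CD(1+D/n).\tag{6.9}$$

**Conclusion.** Let $\mathbb P'$ be the law obtained by drawing $\mathcal D$ from its marginal under $\mathbb P$, and then $\sigma$ from its posterior given $T$ alone. Under $\mathbb P'$ and given $\mathcal D$, the $\sigma_k-u_k$ are martingale differences with variance at most one. So $E'U=0$ and $E'U^2\le CD$. By Cauchy–Schwarz,
$$(EU-E'U)^2\le2H^2(\mathbb P,\mathbb P')(EU^2+E'U^2),$$
and (6.9) gives $H^2(\mathbb P,\mathbb P')\ge c\min(1,D/n)$.

Suppose that a regrouping has worst-case error $\eta'$, and let $\mathbb Q$ be the law of $(\sigma,\widetilde{\mathcal D})$. Then $H(\mathbb P,\mathbb Q)\le\eta'$. Under both $\mathbb Q$ and $\mathbb P'$, the law of $\sigma$ given the data is the posterior given $T$. Thus $H(\mathbb Q,\mathbb P')$ equals the distance between the data marginals, which is at most $\eta'$. It follows that $2\eta'\ge H(\mathbb P,\mathbb P')$. Taking $D=\lfloor1/h\rfloor$ completes the proof. ∎

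### 6.5 Proof of Theorem 3.3

We need an elementary fact. If $E\xi-E\xi'\ge\gamma>0$ and $E(\xi-t_0)_+^2+E(t_0-\xi')_+^2\le v$ for some $t_0$, then
$$\sup_t\{P(\xi>t)-P(\xi'>t)\}\ge\gamma^2/(2v).\tag{6.10}$$
Indeed, the difference in braces integrates to $E\xi-E\xi'$, and the range $|t-t_0|>y$ contributes at most $v/(4y)$. Take $y=v/(2\gamma)$.

Use the family (6.6) with $D=\min(\lfloor1/h\rfloor,n^2)$. Let $\bar P$ be the marginal law of $\mathcal D$, let $\iota=\log(dP_\sigma^J/d\bar P)(\mathcal D)$, and let $\iota_T$ be the corresponding log ratio for $T$. Put $u_k'=E(\sigma_k|\mathcal D,\sigma_1,\dots,\sigma_{k-1})$, so that $EU=\sum_kE\{(u_k'-u_k)V_k\}$. The difference $E\iota-E\iota_T$ is the conditional mutual information of $\sigma$ and $\mathcal D$ given $T$. The chain rule, Pinsker's inequality, (6.7) and (6.9) give
$$E\iota-E\iota_T\ge\frac12\sum_kE(u_k'-u_k)^2\ge\frac{(EU)^2}{2\sum_kEV_k^2}\ge\frac{cD}n.\tag{6.11}$$

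Next we show that
$$\operatorname{var}\iota\le CD,\qquad E(\iota-\iota_T)_+^2\le CD.\tag{6.12}$$
Reflecting the $k$th subinterval of $I$ changes the sign of $\sigma_k$ and preserves $\bar P$. So the law of $\iota$ given $\sigma$ does not depend on $\sigma$. Let $\iota_j$ be the version of $\iota$ computed without group $j$. Then $\iota-\iota_j=\log(dP_\sigma/dM_j)(O_j)$, where $M_j$ is a mixture of the $P_{\sigma'}$ with weights depending on the other groups. The ratio lies in $[c,C]$, so convexity of $\chi^2$ and (6.2) give $E\{(\iota-\iota_j)^2|\sigma\}\le CD/J$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the conditional variance of $\iota$ by the sum of these terms. This proves the first part of (6.12).

For the second part, take $\widetilde P$ and $\Gamma$ from Lemma 6.1, applied to $\pi_\sigma$ and $\pi_0$. With a subscript $T$ denoting the law of $T$,
$$\iota-\iota_T=\Gamma+\log\frac{d\widetilde P^J_T}{dP^J_{\sigma,T}}+\log\frac{dP_0^J(\cdot|T)}{d\bar P(\cdot|T)}.$$
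Both ratios have mean one under $\mathbb P$, so the positive parts of their logarithms have bounded second moments. Also $E\Gamma^2\le C(1+D^2/n^2)\le CD$. This proves (6.12).

For $t\in\mathbb R$, consider choosing a list $\mathcal A\subset\{-1,1\}^D$ with $e^t2^{-D}|\mathcal A|\le1$, for the gain $1(\sigma\in\mathcal A)-e^t2^{-D}|\mathcal A|\in[-1,1]$. The Bayes rule lists the values of $\sigma$ whose posterior probability exceeds $e^t2^{-D}$. Its expected gain in $\mathcal E$ is
$$E(1-e^{t-\iota})_+=P(\iota-\zeta>t),$$
where $\zeta$ is an independent standard exponential variable. In $\mathcal E_T$ it is $P(\iota_T-\zeta>t)$. These gains differ by at most $2\Delta(\mathcal E,\mathcal E_T)$. By (6.10)–(6.12), with $t_0=E\iota$, they differ by at least $cD/n^2$ for some $t$. ∎

### 6.6 Proof of Theorem 3.4

Theorem 3.3 shows that (ii) implies (i). Steps 1 to 4 show that (i) implies (ii) and (iii), and Step 5 shows that (iii) implies (i).

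Let $\omega\to\infty$ with $\omega\le\log m$. For $\pi_0\in\Pi$, put
$$\mathcal N(\pi_0)=\Big\{\pi\in\Pi:\ \|\pi-\pi_0\|^2\le\omega h^{2\beta},\ \ mn\Big(\int(\pi-\pi_0)\Big)^2\le\omega\Big\}.$$
In Steps 1 to 3, $\pi_0$ is known and $\pi$ ranges over $\mathcal N(\pi_0)$. All bounds are uniform in both. We write $P_0$ and $P$ for the two laws of a group, and use Euclidean and operator norms for vectors and matrices. Define
$$L=(\omega/h)^{1/2},\quad \gamma=\omega^{1/2}h^{\beta-1/2},\quad \tau=(\omega L)^{-1},\quad \mathcal V=\mathcal V_{\lceil\omega m^{1/(2\beta)}\rceil},\quad d=\dim\mathcal V.$$
Since $\beta\ge3/2$,
$$md^{-2\beta}\to0,\qquad \gamma L\to0,\qquad \gamma^2d\le C\omega^2m^{-1/6},\qquad \frac{d^2}{\tau^2m}\le C\omega^5m^{-1/12}.\tag{6.13}$$

**Step 1: local Gaussian approximation of $\mathcal E$.** This step does not use (i). Put $g=\lambda-\lambda_0$ and let $g_d$ be its projection on $\mathcal V$. We have $\|g\|_{C^\beta}\le C$ and $m\|g\|_*^2\le CL^2$. As $g-g_d$ integrates to zero, $m\|g-g_d\|_*^2\to0$. Projecting on $\mathcal V_{\lceil1/h\rceil}$ also shows that $\|g\|_\infty\le C(h^{-1/2}\|g\|+h^\beta)\le C\gamma$. Hence $|dP/dP_0-1|\le C\gamma$.

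The scores $s_v=F'(\bar\lambda_0,Z)\bar v$ are centred under $P_0$, and $JE_0s_v^2\asymp m\|v\|_*^2$. For $v\in\mathcal V$ they satisfy $\|s_v\|_\infty^2\le C(d/\delta)E_0s_v^2$. An $L^2(P_0)$-orthonormal basis $\psi$ of $\{s_v:v\in\mathcal V\}$ therefore has $|\psi|^2\le Cd/\delta$. Define $\theta\in\mathbb R^d$ by $s_{g_d}=J^{-1/2}\theta^\top\psi$, so that $|\theta|\le CL$. Taylor's formula gives
$$\log\frac{dP}{dP_0}=s_{g_d}+r,\qquad \frac{dP}{dP_0}=1+s_{g_d}+r',$$
with $|r|+|r'|\le Ce_Z(|\bar g-\bar g_d|+\bar g^2)$. By (6.13),
$$JE_0(r^2+r'^2)\le C(md^{-2\beta}+\gamma^2L^2)\to0.\tag{6.14}$$

Let $\phi$ be any $d$-vector of functions that are centred and orthonormal under $P_0$, with $|\phi|^2\le Cd/\delta$. By (6.14) and Bessel's inequality,
$$\sqrt J\,E_P\phi=E_0(\phi\psi^\top)\theta+o(1).\tag{6.15}$$
With $\xi$ an independent $N(0,I_d)$ vector, put
$$S(\phi)=(1+\tau^2)^{-1/2}\Big\{J^{-1/2}\sum_j\phi(O_j)+\tau\xi\Big\}.$$
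We claim that
$$\mathrm{TV}\big[\mathcal L_P\{S(\phi)\},\,N(\sqrt JE_P\phi,I_d)\big]\to0.\tag{6.16}$$

We use the following consequence of Theorem 1 of Bonis (2020). For $J$ i.i.d. centred vectors in $\mathbb R^d$ with identity covariance and norm at most $b$, the quadratic Wasserstein distance between their normalised sum and $N(0,I_d)$ is at most $14b\sqrt{d/J}$.

The covariance $\Sigma$ of $\phi$ under $P$ lies between $(1-C\gamma)I_d$ and $(1+C\gamma)I_d$. So $J^{-1/2}\sum_j\phi(O_j)$ is within Wasserstein distance $Cd/\sqrt m$ of $N(\sqrt JE_P\phi,\Sigma)$. After adding $\tau\xi$ to both, their total variation distance is at most $Cd/(\tau\sqrt m)$. Replacing $\Sigma$ by $I_d$ costs at most $C\gamma\sqrt d$, by Pinsker's inequality. The factor $(1+\tau^2)^{-1/2}$ moves the mean by at most $C\tau^2L$. This proves (6.16).

In particular, $S(\psi)$ transforms $\mathcal E$ into $N(\theta,I_d)$ with error $o(1)$. For the reverse direction, let $R_0$ be the conditional law of $\mathcal D$ given $S(\psi)$ under $P_0$, and let $dP_\theta\propto\exp(s_{g_d})dP_0$. The law $P_\theta^J\otimes N(\tau\theta,I_d)$ for $(\mathcal D,\xi)$ has a density relative to $P_0^J\otimes N(0,I_d)$ that is a function of $S(\psi)$. Its conditional law of $\mathcal D$ given $S(\psi)$ is therefore exactly $R_0$. By (6.3), (6.14) and $\tau|\theta|\to0$, this law is within $o(1)$ of $P^J\otimes N(0,I_d)$. Hence $R_0$ transforms $N(\theta,I_d)$ into $P^J$ with error $o(1)$.

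Thus, on $\mathcal N(\pi_0)$, $\mathcal E$ is asymptotically equivalent to observing $N(\theta,I_d)$.

**Step 2: the same limit from the unlinked data.** Assume (i), and let $\omega$ grow so slowly that $L/n\to0$ and $\omega/n\to0$. Let $v_0=1,v_1,\dots,v_{d-1}$ be an orthonormal basis of $\mathcal V$. With $Q_0=q_0^n$, define the vector $\Xi$ by
$$\Xi_0=\frac{Q_0-Z}{\{Q_0(1-Q_0)\}^{1/2}},\qquad \Xi_k=\sqrt n\,\bar v_k\,\Xi_0\quad(k\ge1).$$
Then $\sum_j\Xi(O_j)$ is a function of $T$, and $|\Xi|^2\le Cd/\delta$.

Put $Q=\prod_i\{1-p_0(X_i)\}$. Weighting by $Q/Q_0$ makes the covariates i.i.d. with density $(1-p_0)/q_0=1+O(\delta)$. So, if $\int v=0$ and $\|v\|=1$,
$$E\{(Q-Q_0)\sqrt n\,\bar v\}=O(\sqrt n\,\delta),\qquad E\{(Q-Q_0)n\bar v^2\}=O(\delta).$$
Moreover $Q_0(1-Q_0)\asymp\mu$ and
$$E_0(\Xi_0^2|X_1,\dots,X_n)=1+\frac{(1-2Q_0)(Q-Q_0)}{Q_0(1-Q_0)}.$$
It follows that, under $P_0$, the variable $\sqrt n\,\bar v\,\Xi_0$ has mean $O(n^{-1/2})$, second moment $1+O(1/n)$, and covariance $O(n^{-1/2})$ with $\Xi_0$. Hence
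$$\operatorname{cov}_0\Xi=\begin{pmatrix}1&b^\top\\ b&\Sigma'\end{pmatrix},\qquad |b|=O(n^{-1/2}),\quad \Sigma'=I_{d-1}+O(1/n).$$
Define the linear map $M(x_0,x')=\big(x_0,(\Sigma'-bb^\top)^{-1/2}(x'-bx_0)\big)$. Then $\psi'=M(\Xi-E_0\Xi)$ is centred and orthonormal under $P_0$, $|\psi'|^2\le Cd/\delta$, and
$$|Mx-x|\le C\big(|x|/n+|x_0|/\sqrt n\big).\tag{6.17}$$

Define $t_0$ by $e^{-\mu t_0}=Q_0$, so that $t_0=\int\lambda_0+O(\delta)$. For $v\in\mathcal V$, the centred version of $F'(t_0,Z)\bar v$ lies in the span of $\psi'$. By (6.1),
$$E_0\{s_v-F'(t_0,Z)\bar v\}^2\le C\mu E\{(\bar\lambda_0-t_0)^2\bar v^2\}\le Cn^{-1}E_0s_v^2.$$
Thus the projection of any unit vector in the span of $\psi$ on the span of $\psi'$ has squared norm at least $1-C/n$. All singular values of $E_0(\psi'\psi^\top)$ consequently lie in $[1-C/n,1]$. After an orthogonal change of the basis $\psi$, this matrix is $I_d+O(1/n)$, and (6.15) gives
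$$\sqrt JE_P\psi'=\theta+O(L/n)+o(1)=\theta+o(1).\tag{6.18}$$
By (6.16), $S(\psi')$ transforms $\mathcal E_T$ into $N(\theta,I_d)$ with error $o(1)$.

**Step 3: the same limit from white noise.** Put $\zeta=\sqrt J(E_P\Xi-E_0\Xi)$. Direct calculation gives
$$\zeta_0=\frac{\sqrt J(Q_0-q^n)}{\{Q_0(1-Q_0)\}^{1/2}},\qquad E_P\Xi_k=\kappa(\rho_0)\Big(\frac q{q_0}\Big)^{n-1}\int pv_k\quad(k\ge1).$$
Let $\epsilon=\{\omega/(mn)\}^{1/2}$. Then $|\rho-\rho_0|\le\delta\epsilon$, so $|\zeta_0|\le C\sqrt\omega$. Also $\kappa\asymp\delta^{-1/2}$ and $|(\log\kappa)'|\le C/\delta$, so
$$\kappa(\rho_0)(q/q_0)^{n-1}=\kappa(\rho)\{1+O(\epsilon)\}.$$
Since $\sqrt J\kappa(\rho)\|p\|\le C\sqrt m$, the vector $(\zeta_k)_{k\ge1}$ is within $C\sqrt{\omega/n}$ of the corresponding coefficients of $\Psi_p-\Psi_{p_0}$. The derivative of $2\arccos\sqrt y$ is $-\{y(1-y)\}^{-1/2}$, so the coefficient on $v_0$ is $\zeta_0\{1+O(\epsilon)\}=\zeta_0+o(1)$. The part of $\Psi_p-\Psi_{p_0}$ orthogonal to $\mathcal V$ has norm at most $C\sqrt m\,d^{-\beta}\to0$.

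Hence $\mathcal G$ is locally asymptotically equivalent to $N(\zeta,I_d)$. Finally, $M\zeta=\sqrt JE_P\psi'$, so (6.17) and (6.18) give $|\zeta|\le CL$ and
$$|\zeta-\theta|\le C\big(L/n+\sqrt{\omega/n}\big)+o(1)\to0.$$

**Step 4: removing the localisation.** Each experiment can be split into two independent halves, corresponding to $J'=\lfloor J/2\rfloor$ and $J'=\lceil J/2\rceil$ groups. This is exact for $\mathcal E$, and for $\mathcal G$ by sufficiency. For $\mathcal E_T$ the error is at most $C/n$, by Section 6.3. Steps 1 to 3 apply to each half.

Each half also provides an estimator with the two properties in Lemma 6.2. For $\mathcal G$, obtain $\widehat\rho\in[\delta/2,2\delta]$ by matching $2\sqrt{J'}\arccos(q^{n/2})$ as closely as possible to $\mathbb Y(1)$. The derivative of this function in $\rho$ is $\sqrt{J'n}\,\kappa(\rho)$, so $E(\widehat\rho-\rho)^2\le C\delta^2/(mn)$. For each $v$ in an orthonormal basis of the mean-zero part of $\mathcal V_{\lceil1/h\rceil}$, estimate $\int\pi v$ by $\int v\,d\mathbb Y/\{\delta\sqrt{J'}\kappa(\widehat\rho)\}$. The noise contributes at most $C/m$ per coefficient, and the error in $\kappa(\widehat\rho)$ contributes at most $C/(mn)$ in total. Then project on $\Pi$ as in Lemma 6.2.

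Since $\Pi$ is compact in the uniform norm, we may round each estimator to a finite subset of $\Pi$ without affecting these bounds. Only finitely many local kernels are then needed. By Markov's inequality, $\pi\in\mathcal N(\widehat\pi)$ with probability $1-O(1/\omega)$.

To transform one experiment into another, compute $\widehat\pi$ from the first half and convert the second half with the local kernel centred at $\widehat\pi$. Up to $o(1)$ in total variation, the converted half has the target law and is independent of the first half. Now compute a new estimator from the converted half, and use it to convert the first. The total error is $o(1)$, uniformly over $\Pi$. This proves (ii) and (iii).

**Step 5: necessity of (i) for (iii).** Take the family (6.6) with $D=\min(\lfloor1/h\rfloor,n^2)$. It lies in $\mathcal N(\pi_0)$, and $q=1-\delta$ throughout it. Here
$$g=(\pi_\sigma-\pi_0)/q+O(\delta\gamma|\pi_\sigma-\pi_0|).$$
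Therefore $\sqrt Js_{g_d}$ is within $o(1)$ in $L^2(P_0)$ of $\varepsilon\delta^{-1/2}q^{-1}\sum_k\sigma_ks_{\varphi_k}$. Since $\pi_0$ is constant on $I$ and $\int\varphi_k=0$, the $s_{\varphi_k}$ are orthogonal, each with squared norm $n\delta^2E\{w(Q)|X_1\in I\}$, where $Q=\prod_i\{1-p_0(X_i)\}$.

By Step 1, the restriction of $\mathcal E$ to this family is asymptotically equivalent to $N(a_1\sigma,I_D)$. The restriction of $\mathcal G$ is exactly equivalent to $N(a_2\sigma,I_D)$. The amplitudes are given by
$$a_1^2=\varepsilon^2\mu q^{-2}E\{w(Q)|X_1\in I\},\qquad a_2^2=\varepsilon^2\mu q^{-2}w(q^n)\asymp1.$$
Given $X_1\in I$, the variable $Q$ has mean $q^n$ and variance
$$q^2\big[\{q^2+\delta^2\operatorname{var}\pi_0(X)\}^{n-1}-q^{2n-2}\big]\asymp n\delta^2.$$
On the range of $Q$ we have $w''\asymp\mu^{-3}$. Hence $a_1-a_2\asymp1/n$.

Under the uniform prior on $\sigma$, the best probability of guessing more than $t$ signs correctly from $N(a_i\sigma,I_D)$ is $P(\xi_i>t)$. Here $\xi_i$ is binomial with parameters $D$ and $P\{N(0,1)\le a_i\}$. The means of $\xi_1$ and $\xi_2$ differ by an amount of order $D/n\le\sqrt D$, and their variances are at most $D$. By (6.10), the two probabilities differ by at least $cD/n^2$ for some $t$. Therefore
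$$\Delta(\mathcal E,\mathcal G)\ge c\min\{1,(n^2h)^{-1}\}-o(1),$$
and (iii) implies (i). ∎
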